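# Memory and Regret Lower Bounds for Self-Play in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic self-play algorithms for general-sum Markov games keep a table with $Z=SH\prod_iA_i$ entries, where $S$ is the number of states, $H$ is the horizon, and $A_i$ is the number of actions of player $i$. Their regret grows with the square root of its size. A coarse correlated equilibrium (CCE) can be identified without any dependence on the joint action space, so one might hope to remove the product from both costs. We show that neither cost can be reduced by any fixed power of $Z$. First, for every $\eta>0$, every algorithm that deploys Markov policies has CCE regret at least $H\sqrt{Z^{1-\eta}K}$ over $K$ episodes. Second, if the algorithm stores at most $Z^{1-\eta}$ bits, the coefficient of $\sqrt K$ is exponential in a power of $\min\{S,H,\log K\}$. Both results hold for any number of players, including two, and from a fixed initial state. They require $S$, $H$ and $\log K$ to be at least polylogarithmic in $Z$.

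## 1 Introduction

We study online self-play in an unknown tabular Markov game. In each episode the learner deploys a Markov policy and is charged its equilibrium gap. The main resources are the accumulated gap, called the regret, and the memory kept between episodes.

Li, Jiao, Shan and Yan (2024) proposed the model-free algorithm ME-Nash-QL for zero-sum games and extended it to $m$-player general-sum games. Write $N=\prod_iA_i$ and $Z=SHN$. Their extension stores $O(mZ)$ numbers, and they state a CCE regret bound with leading term $\widetilde O(H\sqrt{ZK})$. They describe the size of the $Q$-table as unimprovable for algorithms that store $Q$-values, which leaves other algorithms open. They also ask whether the curse of multi-agents can be broken without giving up their other guarantees.

There are reasons to expect an improvement. A Markov CCE can be *returned* after a number of episodes that depends on $\max_iA_i$ rather than $N$ (Cui et al., 2023; Wang et al., 2023). In zero-sum matrix games, both the squared regret and the memory can be made linear in the number of individual actions (Zhang, 2026). This leads to the following question.

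> *To attain $\sqrt K$ regret with Markov policies, must a learner pay for the joint action space, and must it store a table of that size?*

**Table 1.** CCE regret and memory in general-sum Markov games. The parameter $t\ge\log Z$ can be as large as a fixed power of $\min\{S,H,\log K\}$.

| Result | Regret | Memory |
|---|---|---|
| Multi-Nash-VI (Liu et al., 2021) | $\widetilde O(\sqrt{H^4S^2NK})$ | $O((S+m)Z)$ numbers |
| Multi-ME-Nash-QL, as stated by Li et al. (2024) | $\widetilde O(H\sqrt{ZK})$ | $O(mZ)$ numbers |
| Single-agent lower bound (Domingues et al., 2021) | $\Omega(\sqrt{H^3SK\max_iA_i})$ | any |
| **Theorem 1** | at least $H\sqrt{Z^{1-\eta}K}$ | any |
| **Theorem 2** | at least $2^tH\sqrt{Z^{1-\eta}K}$ | at most $Z^{1-\eta}$ bits |

### 1.1 Contributions

- We prove a regret lower bound that matches the rate stated by Li et al. in $H$, $S$, $N$ and $K$ simultaneously, up to $Z^\eta$ and logarithms. Already for two players, $A_1A_2$ cannot be replaced by $A_1+A_2$.
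- We prove that memory close to the size of the $Q$-table is necessary, whatever the algorithm chooses to store. With $Z^{1-\eta}$ bits, no bound of the form $\mathrm{poly}(S,H,N,\log K)\sqrt K$ is possible.

Our games are general-sum. We make no claim about the two-player zero-sum case.

### 1.2 Related work

**General-sum Markov games.** Liu et al. (2021) obtained $\sqrt K$ regret with a factor $\sqrt N$. Daskalakis et al. (2023), Cui et al. (2023) and Wang et al. (2023) learn Markov CCEs without dependence on $N$. Their sample complexity guarantees concern the returned policy and do not give $\sqrt K$ regret.

**Lower bounds.** The regret lower bound usually quoted for our setting is inherited from single-agent learning (Domingues et al., 2021). Foster et al. (2023) prove hardness for independent learning and for sparse mixtures of product policies. Our learner is centralized and may correlate all actions.

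**Learning with limited memory.** Marsden et al. (2022) and Blanchard (2024) prove memory–query tradeoffs for convex problems. We borrow Blanchard's idea of nested periods, in which progress at one level forces the learner to relearn the next.

**Tools.** Simulating circuits by equilibria and averaging over shifted grids come from Daskalakis et al. (2009) and Chen et al. (2009). Daskalakis et al. (2023) embed circuits in Markov games. Cancelling zero-sum terms to control correlated play follows Cai et al. (2016). Indexing random tables through an expander follows Siegel (2004), and we use the expanders of Guruswami et al. (2009).

## 2 Problem Formulation

A game has $m\ge2$ players, $S$ states, horizon $H$ and a fixed initial state $s_1$. Transitions may depend on the step. Rewards are deterministic and lie in $[0,1]$. We assume that each $A_i\ge2$ is a power of two. Other sizes can be rounded down by duplicating actions, which reduces $N$ by a factor of at most $2^m$.

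**Value function and best response.** A Markov policy $\pi$ assigns a distribution over joint actions to each step and state. Let $V_i^\pi$ be the value of player $i$, and let $V_i^\dagger$ be its optimal value against the marginal policy $\pi_{-i}$ of the others.

**Learning objective.** In episode $k$ the learner deploys a Markov policy $\pi^k$ and observes the whole trajectory.

**Definition 1 (CCE regret).**
$$\mathrm{Regret}(K)=\sum_{k=1}^K\max_i\big(V_i^{\dagger,\pi^k_{-i}}-V_i^{\pi^k}\big)(s_1).$$

This is the definition used by Li et al. Lower bounds for it also apply to correlated-equilibrium regret and Nash regret.

**Definition 2 (Memory).** An algorithm uses $\mathsf s$ bits if it has at most $2^{\mathsf s}$ states between episodes, and the state includes the episode counter. The policy is a function of the state. The next state is a function of the state and the trajectory. Both functions may use a free read-only random string that is independent of the game.

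Computation within an episode, including the storage of $\pi^k$, is free.

**Notation.** Logarithms are to base two. We write $\langle x\rangle=\min\{1,\max\{0,x\}\}$.

## 3 Hard instance and theoretical guarantees

### 3.1 Instance description

The game has $L$ levels. Level $\ell$ asks for secret bits whose addresses depend on the answers given at earlier levels. Sampling level $\ell$ is affordable only while all later levels are answered correctly. Once the learner corrects its answer at level $\ell$, the later addresses change, and the later levels must be solved again.

**Parameters.** Fix $\eta\in(0,1)$ and $t\ge\log Z$, and assume
$$\min\{S,H,\log K\}\ge t^C \tag{1}$$
for a large constant $C=C(\eta)$. Put $L=\lceil10t\rceil$. We write $\mathrm{poly}$ for a quantity bounded by $L^{c}$, where $c$ depends only on $\eta$ and not on $C$. Enlarging $C$ makes $L$ exceed any given constant and makes any given $\mathrm{poly}$ smaller than $\min\{S,H,\log K\}^{\eta/8}$. Set
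$$n_1=\lfloor(1-\eta/8)\log H\rfloor,\qquad n_2=\lfloor\log S\rfloor-1,\qquad n_0=n_1+n_2,\qquad n=n_0+\log N-2 .$$
Then $Z^{1-\eta/8}/32\le2^n\le Z$. Let $Y^*=\lfloor Z^{1-\eta/2}\rfloor$.

We use the following result of Guruswami et al. (2009). For every constant $\gamma>0$ and all integers $k$ and $2\le Y\le2^k$, there is a polynomial-time map $\Phi:\{0,1\}^k\times[D]\to[W]$ with $D=O((k\log Y)^{1+1/\gamma})$ and $W\le D^2Y^{1+\gamma}$ such that
$$|\Phi(U\times[D])|\ge0.9D|U|\qquad\text{whenever }|U|\le Y. \tag{2}$$
Take $k=L^3$, $Y=Y^*$ and $\gamma=\eta/4$. Then $D\le\mathrm{poly}$ and $W\le2^n$, so we view $\Phi$ as a map into $\{0,1\}^n$.

Let $B=L^6D$ and $b=BD$. Let $\mu\in[1/(128b),1/(64b)]$ be a power of two. For an integer $1\le R\le2^L$, chosen in Section 4, put
$$\varepsilon=\sqrt{R/K},\qquad\Delta_j=4^j\varepsilon,\qquad\bar\Delta=4^{L^2}\varepsilon,\qquad\Gamma=4^{3L^2}\varepsilon,\qquad\tau=4^{-4L^2}.$$

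**Tables and tests.** Level $\ell\in[L]$ has $b$ *gates* $g=(\ell,\beta,d)$, where $0\le\beta<B$ and $d\in[D]$. Each gate has a table $\theta_g:\{0,1\}^n\to\{0,1\}$. A pair $(g,c)$ with $c\in\{0,1\}^n$ is a *cell*. The table entries are independent uniform bits, and they are the only unknowns.

Gate $g$ has *tests* $z=(g,v,j)$ for $v\in\{0,1\}$ and $0\le j\le\ell L$. The two tests with $j=0$ are identified and called the *base test*. In a test the players spell out an address $c$. Player 1 also chooses a bit $u$, and player 2 chooses a bit $a$. Player 1 gains, and each other player loses, the amount
$$\varphi_z=\begin{cases}\varepsilon\,\mathbf 1\{a\ne\theta_g(c)\},&j=0,\\[2pt] \Delta_j\mathbf 1\{v\ne\theta_g(c)\}\,u(1-a)-\Gamma a\,(u-4^{-j}),&j\ge1.\end{cases}\tag{3}$$
For $j\ge1$, the action $u=1$ challenges the claim $\theta_g(c)=v$, and $a=1$ is a costly insurance against that challenge.

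A policy determines the probabilities $p_z$ of $u=1$ and $q_z$ of $a=1$. For the base test we set $p_z=1$ and write $y_g=q_z$. The quantities defined next are functions of the $q_z$ alone.

**Addresses.** The answer of level $\ell$ is
$$x_\ell=\frac1b\sum_{g\text{ at level }\ell}\langle2y_g-\tfrac12\rangle .$$
For $g=(\ell,\beta,d)$, let $\mathcal T_g=\mu^\ell(\mathbb Z+\beta/B)$ and $\delta_\ell=\mu^\ell/(8B)$. Encode the integers $\lfloor x_h/\mu^\ell-\beta/B\rfloor+1$, for $h<\ell$, in binary as a string $\sigma_g$ padded to length $L^3$. The *address* and *activity* of $g$ are
$$c_g=\Phi(\sigma_g,d),\qquad\alpha_g=\min_{h<\ell}\big\langle\mathrm{dist}(x_h,\mathcal T_g)/\delta_\ell-1\big\rangle,$$
with $\alpha_g=1$ at level 1. Two properties follow.

- **(P1)** If $\alpha_g>0$, moving each $x_h$ by at most $\delta_\ell$ leaves $c_g$ unchanged.
- **(P2)** At most $LD$ gates of a level have $\alpha_g<1$, since each $x_h$ is within $2\delta_\ell$ of at most one of the $B$ grids.

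A policy is *$\ell$-valid* if $|y_g-\theta_g(c_g)|<1/4$ for every gate $g$ of level at least $\ell$ with $\alpha_g=1$.

**Weights.** For a gate $g$ of level $\ell$, define
$$f_{g,v,0}=\langle4|y_g-v|\rangle,\qquad f_{g,v,j}=\langle4\Gamma q_{g,v,j}/\Delta_j\rangle\quad(j\ge1),$$
$$\kappa_g=\sum_v\Big\langle1-\sum_{j=0}^{\ell L}f_{g,v,j}\Big\rangle,\qquad e_g=\langle2\alpha_g-2\kappa_g-1\rangle,$$
$$w_g=\Big\langle\alpha_g-\sum_{g'\text{ of level}>\ell}e_{g'}\Big\rangle,\qquad w_{g,v,j}=\min\Big\{w_g,\Big\langle1-\sum_{j'<j}f_{g,v,j'}\Big\rangle\Big\}.$$
At most one summand of $\kappa_g$ is nonzero. Informally, $\kappa_g>0$ means that player 2 has committed to a value with little insurance. An active gate without a commitment blocks all earlier levels.

**The game.** Appendix A builds a game in which the players themselves compute these functions. Under a policy with small gap, test $z$ is entered with probability close to $w_z/(2M)$ and is played at address $c_g$. Here $M\le\mathrm{poly}$ is at least the number of tests.

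The payment (3) is made by a lottery between two terminal states. A *sample* from test $z$ of cell $(g,c)$ is a transition from the test to one of these two states, at address $c$, under an action for which (3) depends on $\theta_g(c)$. Its *size* is $\Delta_j^2$. The construction has the following property.

- **(P3)** An episode has at most one sample. Given the policy, the tables affect the trajectory only through the binary outcome of that sample. Both outcomes have probability at least $1/5$, and flipping $\theta_g(c)$ changes these probabilities by at most $2\Delta_j$.

### 3.2 Main results

**Theorem 1.** *For every $\eta\in(0,1)$ there is $C$ such that the following holds. If $\min\{S,H,\log K\}\ge(\log Z)^C$, then for every algorithm there is a game on which*
$$\mathbb E\,\mathrm{Regret}(K)\ge H\sqrt{Z^{1-\eta}K}.$$

**Theorem 2.** *For every $\eta\in(0,1)$ there is $C$ such that the following holds. If $t\ge\log Z$ and $\min\{S,H,\log K\}\ge t^C$, then for every algorithm using at most $Z^{1-\eta}$ bits there is a game on which*
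$$\mathbb E\,\mathrm{Regret}(K)\ge2^tH\sqrt{Z^{1-\eta}K}.$$

**Sample complexity.** Li et al. measure sample complexity by the number $T=KH$ of samples needed to reach average regret $\gamma$. In the range of Theorem 1 this requires $T\ge H^4SN/(Z^\eta\gamma^2)$. Their stated upper bound is $\widetilde O(H^4SN/\gamma^2)$. We neither use nor verify that bound. Tightness of our exponent of $N$ already follows from Liu et al. (2021).

**Memory.** Consider two players with $A$ actions each, where $A$ is large. Take $t=\log^2A$, $S=H=\lceil t^C\rceil$ and $K=2^S$. Multi-Nash-VI has regret $A\,\mathrm{polylog}(A)\sqrt K$ and stores $A^2\mathrm{polylog}(A)$ bits of counts. By Theorem 1, no algorithm has regret below $A^{1-\eta}\sqrt K$. By Theorem 2, reducing the memory to $A^{2-2\eta}$ bits raises the regret to at least $A^{\log A}\sqrt K$.

## 4 Analysis

We prove both theorems in four steps. The lemmas are proved in Appendices B–E.

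**Step 1: decomposing the equilibrium gap.** Let
$$G=\frac1{\lfloor H/2\rfloor}\sum_i(V_i^\dagger-V_i^\pi)(s_1),\qquad F=\sum_zw_z\,\mathrm{gap}_z .$$
Here $\mathrm{gap}_z\ge0$ is the duality gap of $(p_z,q_z)$ in the two-player zero-sum game (3) with $c=c_g$. A sample is *proper* if $w_z>0$ and $c=c_g$.

**Lemma 1.** *Fix the tables and a policy with $G<\Gamma$. Then $G\ge F/(2M)-\tau\Gamma$. An episode has a sample from test $z$ with probability at most $w_zp_z+\tau$, and an improper sample from $z$ with probability at most $\tau$.*

**Step 2: charging samples to regret.** A sample at level $\ell$ is *legal* if it is proper and the policy is $(\ell+1)$-valid. It is *mistaken* if $\mathbf 1\{y_g\ge1/2\}\ne\theta_g(c)$. Put $\bar G=G+2\tau\Gamma$.

**Lemma 2.** *For all tables and policies, $\bar G\ge0$ and the following hold.*

*(a) If the policy is not 1-valid, then $\bar G\ge\varepsilon/(32M)$.*

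*(b) The expected total size of mistaken samples in an episode is at most $40M\varepsilon\bar G$.*

*(c) The expected total size of illegal samples in an episode is at most $2^{-L}\varepsilon\bar G$.*

For the analysis only, *mark* each sample independently with probability $L^5\Delta_j^2$. A mark inherits the level of its sample, and is legal or mistaken when its sample is. In addition, give one independent uniformly random episode $k^*$ a mark of level 0. This mark is legal if $\pi^{k^*}$ is 1-valid, and it is never mistaken.

The *score* of a sample is the natural log-likelihood ratio of its outcome under $\theta_g(c)=1$ against $\theta_g(c)=0$. A cell *drifts* in an interval of episodes if it has no marked sample there and its total score there exceeds $0.2$ in absolute value. An interval is *clean* if all its marks are legal and no cell drifts in any subinterval.

**Lemma 3.** *Suppose that*
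$$\mathbb E\sum_k\bar G(\pi^k)\le\frac{\sqrt{RK}}{400ML^5}.\tag{4}$$
*Then, with probability at least $1/2$, the interval $[1,K]$ is clean and has fewer than $R$ mistaken marks.*

**Step 3: growth from one level to the next.** For an interval $I$, consider its episodes that carry a mark of level at most $\ell$. Let $\mathrm{Pack}_\ell(I)$ be the largest number of them whose vectors $(x_1,\dots,x_\ell)$ are pairwise at $\ell_\infty$-distance at least $2\mu^{\ell+1}$. In particular, $\mathrm{Pack}_0([1,K])=1$.

**Lemma 4.** *Start the algorithm at episode $k_0$ from a fixed state, independent of the tables. Fix $\ell\in[L]$ and an integer $1\le Y\le Y^*$. Each of the following statements fails with probability at most $(100L)^{-\lceil Y/10\rceil}$.*

*(a) Every clean interval $I$ starting at $k_0$ with $\mathrm{Pack}_{\ell-1}(I)\ge Y$ has $\mathrm{Pack}_\ell(I)\ge1.5Y$.*

*(b) Every clean interval $I$ starting at $k_0$ with $\mathrm{Pack}_{L-1}(I)\ge Y$ has at least $Y$ mistaken marks.*

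**Step 4: combining the bounds.** We show that (4) is false for a suitable $R$. This suffices, because $2\tau\Gamma K=2\cdot4^{-L^2}\sqrt{RK}$ and $m\le L$ then give
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\lfloor H/2\rfloor}{m}\cdot\frac{\sqrt{RK}}{800ML^5}\ge\frac{H\sqrt{RK}}{\mathrm{poly}}.\tag{5}$$
The expectation includes the tables, so some fixed choice of tables attains this bound.

*Proof of Theorem 1.* Take $t=\log Z$ and $R=Y^*$. Apply Lemma 4(a) with $k_0=1$ to the sequence $Y_0=1$, $Y_\ell=\min\{Y^*,\lceil1.5Y_{\ell-1}\rceil\}$. Outside an event of probability $0.01$, a clean run satisfies
$$\mathrm{Pack}_\ell([1,K])\ge Y^*\qquad\text{for all }2t\le\ell\le L. \tag{6}$$
By Lemma 4(b), outside another event of probability $0.01$, such a run has at least $R$ mistaken marks. Lemma 3 therefore rules out (4), and (5) gives the theorem. ∎

*Proof of Theorem 2.* Take $Y=\lfloor Y^*/2\rfloor$ and $R=4^{\lceil t\rceil}Y\le2^L$.

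In the actual run, the state at episode $k_0$ depends on the tables. However, given the tables, the random string, $k^*$ and that state, the rest of the run has the same law as a run started from that state. We may therefore bound its failure probability by summing over all states. The state determines $k_0$. It follows that Lemma 4 holds in the actual run for all $k_0$, all $\ell$, and both values $Y$ and $\lceil1.5Y\rceil$, except with probability
$$4L\cdot2^{Z^{1-\eta}}(100L)^{-Y/10}\le0.01 .$$

Assume that this event and (6) hold, and that the run is clean. If $\mathrm{Pack}_\ell(I)\ge Y$, two applications of Lemma 4(a) give $\mathrm{Pack}_{\ell+2}(I)\ge2Y$. Cut $I$ after the $Y$-th episode of this packing. This gives two disjoint intervals, each with $\mathrm{Pack}_{\ell+2}\ge Y$.

Start from (6) at level $L-1-4\lceil t\rceil\ge2t$ and split $2\lceil t\rceil$ times. We obtain $4^{\lceil t\rceil}$ disjoint intervals with $\mathrm{Pack}_{L-1}\ge Y$. By Lemma 4(b), together they contain at least $R$ mistaken marks. Again Lemma 3 rules out (4), and (5) gives the theorem. ∎

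## 5 Conclusion

For $\sqrt K$ regret with Markov policies in general-sum games, the joint action space is unavoidable in both regret and memory. The exponents attained by optimistic tabular algorithms in $N$ are optimal, even with two players. Our construction needs $K$ to be at least quasi-polynomial in $Z$. We do not know whether the same exponents are forced when $K$ is polynomial in $Z$, or whether the factor $Z^\eta$ can be replaced by logarithms.

## A Construction of the game

### A.1 The circuit

A *circuit* is an acyclic list of operations $\langle\psi\rangle$, where $\psi$ is affine in the inputs and in earlier results. We need a circuit with inputs $q_z$ that computes every $w_z$, and that computes the bits of $c_g$ whenever $\alpha_g>0$. Size $\mathrm{poly}$ and coefficients at most $2^{\mathrm{poly}}$, independent of $\varepsilon$, suffice.

On $[0,1]$ we have $\min\{x,y\}=x-\langle x-y\rangle$. A Boolean NAND is $\langle2-x-y\rangle$, so $\Phi$ can be evaluated on Boolean inputs. It remains to compute the distances to the grids and the strings $\sigma_g$.

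Write $\mu^\ell/2=2^{-k}$ and $s=(x_h-\beta\mu^\ell/B+\mu^\ell)/2\in(0,1)$. Iterating the tent map $s\mapsto\langle2s\rangle-\langle2s-1\rangle$ exactly $k+1$ times gives
$$2\,\mathrm{dist}(2^ks,\mathbb Z)=2^k\,\mathrm{dist}(x_h,\mathcal T_g).$$
If $\alpha_g>0$, then $s$ is more than $\delta_\ell/2$ from $2^{-k}\mathbb Z$. Its first $k$ binary digits, which encode the required integer, are then computed exactly by repeating
$$\mathrm{digit}=\big\langle\tfrac12+(s-\tfrac12)/\delta_\ell\big\rangle,\qquad s\leftarrow\langle2s-\mathrm{digit}\rangle .$$

### A.2 Nodes and transitions

We first describe an acyclic game with three terminal states. State $o_0$ pays nothing. State $o_1$ pays 1 to player 1 only. State $o_2$ pays 1 to every player except player 1. There are no other rewards.

The construction uses a small number $\rho$. The notation $O^*(\cdot)$ hides a factor $2^{\mathrm{poly}}$ that is independent of $\rho$ and $\varepsilon$. We choose $\rho=2^{-\mathrm{poly}}$ so that every $O^*(\rho)$ term below is at most $\tau$. By (1), we may then assume $\Gamma\le\rho^{n_0+3}$.

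Each node has a *default move*. Probability is diverted from that move by two operations, in total amounts that do not depend on the actions.

- A *transfer* $\varphi$ diverts probability $1/2$. It sends $1/4+\varphi$ to $o_1$ and $1/4-\varphi$ to $o_2$.
- A *probe* has a strength $\lambda$, a bit $e$ owned by one player, and an affine form $\psi$ in the outputs of other units, defined below. Substitute $2V(s)-1/2$ for the output of unit $s$. This writes $\psi$ as $\sum_s\gamma_sV(s)$, where the constant term is attached to the terminal state that pays the owner. For each $s$, divert probability $\lambda|\gamma_s|$. Send it to $s$ if $e=\mathbf 1\{\gamma_s>0\}$, and to $o_0$ otherwise.

There are four kinds of *units*. Action bits that are not mentioned have no effect.

1. **Arithmetic node**, one for each circuit operation $\langle\psi\rangle$. Player 1 chooses $u$ and player 2 chooses $a$. The transfer is $\rho(2u-1)a$. The bit $u$ has a probe of strength $2\rho$ with form $-\psi$. The default move goes to $o_1$ if $a=1$ and to $o_0$ otherwise. The output is $\Pr(a=1)$.

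2. **Dispatcher**, one for each test $z$. This is an arithmetic node with $\psi=w_z$, except for its default move. If $a=1$ it enters test $z$. If $a=0$ it enters a neutral node, which has transfer $0$ and default move $o_0$.

3. **Relay**, one for each bit of each $c_g$. Call the circuit result for that bit its *target*. Player 1 chooses $u$, which has a probe of strength $\rho$ with form $\text{target}-1/2$. The transfer is $0$. The default move goes to $o_2$ if $u=1$ and to $o_0$ otherwise. The output is $\Pr(u=1)$.

4. **Test**, a binary tree of depth $n_0$.
   - At an inner node, player 2 chooses the next address bit. The default move goes to the corresponding child.
   - At a leaf, the $\log N$ bits of the joint action are player 1's bit $u$, player 2's bit $a$, and the remaining address bits. The transfer is (3). The default move goes to $o_1$ if $a=1$ and to $o_0$ otherwise.
   - An address bit chosen at depth $h$ has a probe of strength $\rho^{h+2}$ with form $\text{target}-1/2$. The target is read from its arithmetic node if player 1 owns the bit, and from its relay otherwise.

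The probabilities $p_z$ and $q_z$ refer to the walk down the tree under $\pi$ with all diversions ignored. The output of a test is $q_z$, which is an input of the circuit.

The initial state moves uniformly to one of the $M$ units of the first three kinds. The graph is acyclic, because addresses at level $\ell$ depend only on tests of earlier levels, and no probe leads to a dispatcher.

Property (P3) holds because the tables appear only in the transfers at leaves. There they move probability at most $\Delta_j$ between $o_1$ and $o_2$. The total probability of these two states is at least $1/2$ and does not depend on the tables.

### A.3 Embedding into $S$ states and $H$ steps

Give the units and the neutral node disjoint time windows, in topological order. Each has a waiting state, in which play idles until its window opens.

Inside a test, schedule the tree in depth-first order. A node of depth less than $n_1$ takes one step. A subtree rooted at depth $n_1$ takes $n_2+1$ steps, one for each depth, and at most $2^{n_2}$ states. At any time at most one right child of each depth up to $n_1$ is waiting, so $n_1$ further waiting states suffice.

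In total we use at most $2^{n_2}+\mathrm{poly}\le S$ states and $2^{n_1}\mathrm{poly}\le H/2$ steps. The terminal states are absorbing and pay their rewards in each of the last $\lfloor H/2\rfloor$ steps. Thus $G$ is the sum of the players' gaps in the acyclic game.

## B Proof of Lemma 1

We work in the acyclic game. Let $\nu(s)$ be the probability that $\pi$ visits node $s$. Let $Q_i(s,\boldsymbol a)$ be the expectation of $V_i^\dagger$ at the next node, and define
$$\mathrm{reg}(s)=\sum_i\Big(\max_{a_i'}\mathbb E_\pi Q_i(s,a_i',\boldsymbol a_{-i})-\mathbb E_\pi Q_i(s,\boldsymbol a)\Big).$$
The maximum equals $V_i^\dagger(s)$, so telescoping gives
$$G=\sum_s\nu(s)\,\mathrm{reg}(s).\tag{7}$$

**Step 1: signs.** Apart from the transfer, each $Q_i$ is a sum of terms that each depend on one player's action. Let each player deviate to an independent copy of its own action. These terms keep their expectations.

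Away from the leaves, the transfer depends only on players 1 and 2, and their two gains from it cancel. Hence $\mathrm{reg}(s)\ge0$ at every non-leaf node. At a leaf the transfer is $O(\Gamma)$, so $\mathrm{reg}(s)\ge-O(m\Gamma)$. A trajectory visits at most $M$ leaves. Since $G<\Gamma$, equation (7) gives
$$\sum_s\nu(s)\,|\mathrm{reg}(s)|=O^*(\Gamma)=O^*(\rho^{n_0+3}).\tag{8}$$

**Step 2: probes read outputs.** Player 1 cannot influence the default moves of an arithmetic node or a test. Players $i\ge2$ cannot influence the default move of a relay. In these respective cases,
$$V_i^\dagger(s)=\tfrac14+\tfrac12\,\mathrm{output}(s)+O^*(\rho).$$
A probe therefore adds $\lambda e\tilde\psi$ and a constant to its owner's $Q$-function. Here $\tilde\psi$ is within $O^*(\rho)$ of $\psi$ evaluated at the actual outputs.

Default moves in a test pay nothing to players $i\ge2$. So at depth $h$ of a test,
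$$V_i^\dagger=\tfrac14+O^*(\rho^{h+2})\qquad(i\ge2).\tag{9}$$

**Step 3: the circuit is evaluated accurately.** Consider an arithmetic node or a dispatcher. Up to terms that do not depend on the player's own action,
$$Q_1=\rho(2u-1)(a-\tilde\psi),\qquad Q_2=-\rho(2u-1)a+\zeta a .$$
Here $\zeta=0$ at an arithmetic node, and $|\zeta|\le\rho/2$ at a dispatcher by (9).

Put $q=\mathbb Ea$ and $\bar u=\mathbb E(2u-1)$. Let player 1 best respond, and let player 2 choose $a=1$ with probability $\langle\tilde\psi\rangle$. The terms $\mathbb E[(2u-1)a]$ cancel, leaving
$$\mathrm{reg}\ge\rho|q-\tilde\psi|+\rho\bar u\big(\tilde\psi-\langle\tilde\psi\rangle\big)+\zeta\big(\langle\tilde\psi\rangle-q\big)\ge\tfrac\rho2\big|q-\langle\tilde\psi\rangle\big|.$$
The last step uses $|q-\tilde\psi|=|q-\langle\tilde\psi\rangle|+|\tilde\psi-\langle\tilde\psi\rangle|$.

Each such node has $\nu\ge1/M$. By (8) and induction along the circuit, every output is within $O^*(\rho)$ of its exact value. Consequently the probability of entering test $z$ is
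$$\nu_z=\frac{w_z}{2M}+O^*(\rho).\tag{10}$$

**Step 4: addresses are correct.** Suppose $\alpha_g>0$, so that the targets of $g$ are exactly the bits of $c_g$. At a relay, the wrong bit costs player 1 at least $\rho/4$. By (8), the output of the relay is within $O^*(\rho)$ of its target.

At an inner node of a test of $g$, the probe and (9) make the wrong bit cost player 2 at least $\rho^{n_0+2}/4$. At a leaf, let each player deviate by correcting its address bits and drawing its other bits independently from their marginal. This gives
$$\mathrm{reg}\ge\tfrac14\rho^{n_0+2}\Pr(\text{some address bit at the leaf is wrong})-O(m\Gamma).$$
Let $\xi_z$ be the probability that the undiverted walk in test $z$ spells an address other than $c_g$. By (8),
$$\nu_z\xi_z=O^*(\rho).\tag{11}$$
Since $w_z>0$ implies $\alpha_g>0$, equations (10) and (11) give both bounds on sample probabilities.

**Step 5: the contribution of a test.** Suppose $\alpha_g>0$, and consider the leaf of $z$ that agrees with $c_g$. Let the players correct their address bits, and let players 1 and 2 choose best responses in (3) with $c=c_g$. The gains from the probes are nonnegative.

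Replacing $\theta_g(c)$ by $\theta_g(c_g)$ changes each expected transfer by $O(\Gamma)$ times the probability of a wrong address. After this replacement, the gains from the transfer sum to the duality gap of the marginals of $u$ and $a$ at this leaf. That gap is $O(\Gamma)$ and is $O(\Gamma)$-Lipschitz in the marginals. The other leaves have $\mathrm{reg}\ge-O(m\Gamma)$.

The contribution of test $z$ to (7) is therefore at least
$$\nu_z\,\mathrm{gap}_z-O(m\Gamma)\,\nu_z\xi_z-O^*(\rho\Gamma)\ge\frac{w_z\,\mathrm{gap}_z}{2M}-O^*(\rho\Gamma).$$
If $\alpha_g=0$, then $w_z=0$, and the final bound follows from (10) and Step 1. All remaining nodes contribute nonnegatively. Summing over tests proves the lemma. ∎

## C Proof of Lemma 2

If $G\ge\Gamma$, all claims follow from $\Gamma\ge\varepsilon$ and $\bar\Delta^2=4^{-L^2}\varepsilon\Gamma$. Assume $G<\Gamma$. Lemma 1 gives
$$F\le2M\bar G,\qquad\tau\Gamma\le\bar G.\tag{12}$$

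**Properties of a test.** Let $z=(g,v,j)$ and $\chi=\mathbf 1\{v\ne\theta_g(c_g)\}$. For $j\ge1$, equation (3) gives
$$\mathrm{gap}_z=4^{-j}\Gamma q_z+\big(\chi\Delta_j(1-q_z)-\Gamma q_z\big)_+-\min\{\chi\Delta_jp_z,\ \Gamma(4^{-j}-p_z)\}.$$
For $j=0$ we have $\mathrm{gap}_z=\varepsilon|y_g-\theta_g(c_g)|$. In both cases the following hold.

- **(T1)** If $\chi=0$, then $\mathrm{gap}_z\ge\varepsilon f_z/4$.
- **(T2)** If $\chi=1$ and $f_z<1$, then $\mathrm{gap}_z\ge\Delta_j/4$.
- **(T3)** $p_z\le4^{-j}+\mathrm{gap}_z/\Gamma$.

For (T2) with $j\ge1$, the positive part is at least $\Delta_j/2$ and the minimum is at most $\varepsilon\le\Delta_j/4$. The other cases can be read off the formulas.

**Part (a).** If every $e_g$ is zero, a gate that violates validity has $w_g=1$. Its base test gives $F\ge\varepsilon/4$.

Otherwise, choose $g$ of the largest level with $e_g>0$. Then $w_g=\alpha_g>1/2$ and $\kappa_g<1/2$. For $v=\theta_g(c_g)$ we thus have $\sum_jf_{g,v,j}>1/2$. Up to and including the first index at which the partial sum exceeds $1/2$, these tests have weight at least $1/2$. By (T1), $F\ge\varepsilon/16$. Now apply (12).

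**A bound on sample sizes.** By Lemma 1 and (T3), the expected size of a proper sample from $z$ is at most
$$\varepsilon w_z\Delta_j+(\bar\Delta^2/\Gamma)\,w_z\,\mathrm{gap}_z+\tau\bar\Delta^2 .$$
Improper samples add at most $\tau\bar\Delta^2$. Summed over $z$, all terms except the first contribute at most $4M4^{-L^2}\varepsilon\bar G$, by (12). It remains to sum $\varepsilon w_z\Delta_j$ over the relevant tests with $w_z>0$.

**Part (b).** Suppose that proper samples from $z$ are mistaken. If $j=0$, then $\mathrm{gap}_z\ge\varepsilon/2$.

If $j\ge1$, then $w_z>0$ implies $|y_g-v|<1/4$, and so $v\ne\theta_g(c_g)$. The preceding test $z'=(g,v,j-1)$ has $w_{z'}\ge w_z$ and $f_{z'}<1$. By (T2), $w_z\Delta_j\le16\,w_{z'}\mathrm{gap}_{z'}$. Distinct such $z$ have distinct predecessors.

The sum is therefore at most $18\varepsilon F\le36M\varepsilon\bar G$, which proves (b).

**Part (c).** Let $z$ belong to a gate $g$ of level $\ell$. Suppose that a gate $g'$ of level $\ell'>\ell$ violates validity. Since $\alpha_{g'}=1$, we have
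$$0<w_g\le w_{g'},\qquad w_g\le1-e_{g'}\le2\kappa_{g'} .$$
So some $v'$ satisfies $1-\sum_{j'}f_{g',v',j'}\ge w_g/2$. In particular $|y_{g'}-v'|<1/4$, and hence $v'\ne\theta_{g'}(c_{g'})$.

The test $(g',v',\ell'L)$ has weight at least $w_g/2$. By (T2), its gap is at least $\Delta_{\ell'L}/4\ge4^L\Delta_j/4$. Thus $w_z\Delta_j\le8\cdot4^{-L}F$. Summing over at most $M$ tests gives $16M^24^{-L}\varepsilon\bar G$. Since $M\le\mathrm{poly}$, part (c) follows. ∎

## D Proof of Lemma 3

By Lemma 2 and (4), the expected number of mistaken marks is at most $R/10$. The expected number of illegal marks of positive level is at most $2^{-L}R/400\le1/400$. By Lemma 2(a) and $\varepsilon K=\sqrt{RK}$, the mark of level 0 is illegal with probability at most $32/400$. It remains to bound the probability of a drift.

Fix the tables. By (P3), the score $X$ of a sample of size $\Delta_j^2$ satisfies $|X|=O(\Delta_j)$ and $|\mathbb EX|=O(\Delta_j^2)$. For $\lambda=\pm100L^2$ and large $L$,
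$$\mathbb E\big[e^{\lambda X}\mathbf 1\{\text{unmarked}\}\big]\le\big(1+O(L^4\Delta_j^2)\big)\big(1-L^5\Delta_j^2\big)\le1 .$$
Split the samples of each cell into stretches at its marks. On each stretch, the product of these factors is a nonnegative supermartingale. By Ville's inequality, the partial score exceeds $0.1$ in absolute value before the next mark with conditional probability at most $2e^{-10L^2}$. A drift requires this to happen in some stretch.

The expected number of stretches is at most $M2^n+KL^5\bar\Delta^2\le2^{5L^2}$. A drift therefore has probability below $0.01$. Markov's inequality and a union bound finish the proof. ∎

## E Proof of Lemma 4

Condition on the algorithm's random string and on $k^*$. In each episode, first expose the trajectory except for the outcome of its sample, then its marks, and finally that outcome. Just before the outcome, we also expose certain table entries, as specified below. The algorithm does not see them.

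By (P3), the unexposed entries are conditionally independent at all times. The log-odds of each equals its total score since $k_0$. Call an unexposed cell *balanced* if this score is at most $0.2$ in absolute value. Its entry is then 1 with conditional probability in $[0.45,0.55]$. During a clean interval starting at $k_0$, an unexposed cell with no earlier marked sample in that interval is balanced.

**Part (a).** Consider the episodes with a mark of level at most $\ell$, in order. Such an episode is a *center* if its vector $(x_1,\dots,x_\ell)$ is at distance at least $2\mu^{\ell+1}$ from those of all earlier centers. Otherwise assign it to an earlier center at smaller distance. Each center is assigned to itself. An interval $I$ starting at $k_0$ has at most $\mathrm{Pack}_\ell(I)$ centers.

When a center appears, expose its $b$ cells $(g,c_g)$ of level $\ell$. Call the center *accurate* if
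$$\Big|b\,x_\ell-\sum_{g\text{ at level }\ell}\theta_g(c_g)\Big|\le LD+1 .$$
Call it *lucky* if it is accurate and at least $b/10$ of its cells were balanced just before it appeared.

A sum of $k$ independent bits with means in $[0.45,0.55]$ takes any given value with probability $O(k^{-1/2})$. Each center is therefore lucky with conditional probability $O(LD/\sqrt b)=O(L^{-2})$. Put $k=\lceil Y/10\rceil$. The probability that at least $k$ of the first $2Y$ centers are lucky is at most
$$\binom{2Y}{k}\,O(L^{-2})^k\le(100L)^{-k}.$$
Assume that this does not happen. Suppose, for a contradiction, that a clean $I$ has $\mathrm{Pack}_{\ell-1}(I)\ge Y$ and fewer than $1.5Y$ centers.

Every mark of level $\ell$ in $I$ comes from a proper sample, so its gate has $\alpha_g>0$. Since $2\mu^{\ell+1}\le\delta_\ell$, property (P1) shows that its cell is a cell of its center. Thus every unexposed cell of level $\ell$ stays balanced throughout $I$.

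Take $Y$ episodes that witness $\mathrm{Pack}_{\ell-1}(I)\ge Y$. Each has a legal mark of level less than $\ell$, so its policy is $\ell$-valid. By (P1) and (P2), at all but $LD$ gates of level $\ell$ its value $\langle2y_g-1/2\rangle$ equals the table entry at its center's address. Since $2b\mu^{\ell+1}\le1$, its center is accurate.

In the first $\ell-1$ coordinates, these $Y$ centers are pairwise at distance at least $2\mu^\ell-4\mu^{\ell+1}\ge\mu^\ell$. For each shift $\beta$, their strings $\sigma_g$ are therefore distinct. By (2), together they have at least $0.9bY$ distinct cells.

On the other hand, more than $0.9Y$ of them are accurate but not lucky, and each of those exposes fewer than $b/10$ new cells. All the centers in $I$ together thus expose fewer than
$$1.5Yb-0.9Y\cdot0.9b=0.69\,bY$$
cells. This is a contradiction.

**Part (b).** Say that an episode *uses* a cell $(g,c)$ of level $L$ in either of two cases:

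1. It has a marked sample of that cell.
2. It has a mark of level less than $L$, with $\alpha_g=1$ and $c=c_g$.

Expose each cell at its first use, one at a time. If the cell is balanced, call this a *trial*. The trial succeeds if $\theta_g(c)\ne\mathbf 1\{y_g\ge1/2\}$, which has conditional probability at least $0.45$. By the Azuma–Hoeffding inequality, the probability that $\lceil0.8bY\rceil$ trials occur with fewer than $Y$ successes is at most $e^{-\Omega(bY)}\le(100L)^{-Y}$.

Let $I$ be clean with $\mathrm{Pack}_{L-1}(I)\ge Y$. By (2) and (P2), the $Y$ witnessing episodes use at least $0.9bY-LDY\ge0.8bY$ distinct cells. Every first use in $I$ is a trial. A trial of the second kind cannot succeed, because its policy is $L$-valid. Each success is therefore a separate mistaken mark, and part (b) follows. ∎
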